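\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem 1}

\newcommand{\mcal}{\mathcal M}
\newcommand{\acal}{\mathcal A}
\newcommand{\pcal}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\convp}{\stackrel{p}{\to}}
\DeclareMathOperator{\cov}{cov}

\title{Vector Field Consistency via Riemann Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression on small neighborhoods is a basic way to differentiate functions on a sampled manifold. However, proofs that it succeeds uniformly tend to combine curvature estimates with empirical process theory or concentration inequalities. We give a short proof of Ting and Jordan's consistency theorem for the vector field estimator in Manifold Deflation that needs none of these. The main idea is to read a sum over neighbors as a Riemann sum. The law of large numbers is applied only to finitely many cell counts, and one application of dominated convergence then removes the sampling error and the curvature together. The proof identifies the theorem's unspecified constant as one and covers estimated coordinates. Adding a Chernoff bound gives almost sure convergence on an $m$-dimensional manifold for all radii $\epsilon_n \to 0$ with $n\epsilon_n^m/\log n \to \infty$.
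\end{abstract}

\section{Introduction}
Many methods for nonlinear dimensionality reduction replace a differential operator on an unknown manifold by a sparse matrix built from a sample. Manifold Deflation, due to Ting and Jordan \cite{ting2020}, does this for the vector field induced by a coordinate function $\phi$. Their Tangent Derivation Estimator differentiates a function $f$ by regressing it on $\phi$ alone in each neighborhood. Their main theorem states that the slope converges to $\partial f/\partial\phi$, uniformly away from the boundary, even though the other coordinates are left out of the regression.

The original argument passes through a population version of the estimator. Its geometric half expands distances and volumes in normal coordinates, using two lemmas of Coifman and Lafon \cite{coifman2006}, and bounds the volume between an ambient ball and a geodesic ball. Its stochastic half obtains a uniform law of large numbers from preservation theorems for VC classes and for classes with bounded uniform entropy integral \cite{kosorok2008}.

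In this paper, we go from the sample to the tangent space in one limit. There are two components. The first is a \emph{balanced sample}, one that puts about the expected number of points in each cell of a fine partition. Balance is the only property of a random sample that we use. The second is a deterministic lemma: the neighborhoods of a balanced sample, once magnified, converge to a uniform ball in the tangent space, even if their centers move. A regression slope is unchanged by magnification, and on a ball it can be read off by symmetry. Because the centers may move, uniformity follows from compactness.

\subsection{Related work}
We know of no proof of the theorem other than that in \cite{ting2020}. Gradient estimation by multivariate local regression on manifolds is studied in \cite{aswani2011, cheng2013}. Closer to our argument is work on local PCA, where it is well known that a rescaled local covariance approaches that of a tangent ball. This is quantified by total variation bounds in \cite{ariascastro2017}, and by a multi-step transport plan and a matrix Hoeffding inequality in \cite{lim2021}. Choi \cite[Proposition 7]{choi2026} obtains the population limit at a fixed center from a graph chart and dominated convergence, and treats the sampling error separately with a matrix Bernstein inequality. Our change of variables is the same, and it is the usual blow-up to a tangent plane from geometric measure theory \cite{simon1983}.

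Balanced samples are also not new. Calder and Garc\'ia Trillos \cite{calder2019} control cell counts by a Chernoff bound to build transport maps for graph Laplacians, and our Corollary \ref{cor:radius} uses their counting argument. Uniform laws of large numbers by compactness go back at least to Ranga Rao \cite{rangarao1962}, and Wu and Wu \cite{wu2020} prove uniform consistency of density estimates on manifolds for Riemann integrable kernels. A diagonal choice of scale already appears in \cite{ting2020}. Our contribution is to apply the blow-up to the sample itself, written as a step function, with a moving center. No separate bias estimate or uniform law is then needed.

\section{Preliminaries}
As in \cite{ting2020}, $\mcal \subset \R^d$ is a compact, smoothly embedded manifold of dimension $m \ge 1$ with smooth boundary. A uniform sample $y_1,\dots,y_n$ consists of independent draws from the normalized volume measure $\mu$. Balls $B(p,r)$ are open, and balls and diameters refer to the Euclidean norm on $\R^d$. The distance $d(p,\partial\mcal)$ may be Euclidean or geodesic. We view the tangent space $T_p(\mcal)$ as a linear subspace of $\R^d$, which contains the gradients $\nabla f(p)$. The quantity to be estimated is
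\begin{align}
  \frac{\partial f}{\partial \phi}(p) := \frac{\langle \nabla f(p), \nabla\phi(p)\rangle}{\|\nabla\phi(p)\|^2}.
\end{align}

The geometric fact behind the proof is that $\mcal$ is locally a graph. Let $p$ be an interior point, and let $\Pi$ be the orthogonal projection onto $T = T_p(\mcal)$. By the inverse function theorem, $y \mapsto \Pi(y-p)$ is a diffeomorphism from a neighborhood of $p$ in $\mcal$ onto a ball about $0$ in $T$. We call its inverse $\psi$ the \emph{graph chart} at $p$. It satisfies $\psi(0) = p$ and $D\psi(0)v = v$, so $f\circ\psi$ has gradient $\nabla f(p)$ at $0$. In this chart, $\mu$ has a continuous density $\rho > 0$ with respect to Lebesgue measure on $T$.

\section{Consistent Estimation using Partitions}
We first define balanced samples. We then recall the estimator and state the results, which are proved in Appendix \ref{sec:proofs}.

\subsection{Balanced samples}
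For each $\delta>0$, fix a maximal set of points of $\mcal$ at mutual distances at least $\delta/2$. It is finite by compactness. Assign each point of $\mcal$ to the nearest of these points, breaking ties in a fixed order. This gives a finite Borel partition $\pcal_\delta$. Each cell has diameter at most $\delta$. It also contains $\mcal\cap B(x,\delta/4)$ for some $x\in\mcal$, and so has positive measure.

We call a list of points $y_1,\dots,y_n \in \mcal$ a \emph{$(\delta,\eta)$-balanced sample} if
\begin{align}
\label{eqn:balance}
  \left|\frac{\#\{i : y_i \in C\}}{n\,\mu(C)} - 1\right| \le \eta
  \qquad \text{for every } C \in \pcal_\delta .
\end{align}

\subsection{Vector field estimation}
For any $p\in\mcal$, let $\acal = \{i : \|y_i-p\|<\epsilon\}$ index its neighbors. Write $\overline\phi_\acal$ for the mean of $\phi$ over the neighbors and $\cov_\acal$ for covariance under the uniform distribution on them. The Tangent Derivation Estimator \cite[Eq.~5]{ting2020}, applied to $f$, is
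\begin{align}
\label{eqn:estimator}
  \hat D_{\phi,\epsilon}(p)
  = \frac{\sum_{i\in\acal} (\phi(y_i)-\overline\phi_\acal)\, f(y_i)}
         {\sum_{i\in\acal} (\phi(y_i)-\overline\phi_\acal)^2}
  = \frac{\cov_\acal(f,\phi)}{\cov_\acal(\phi,\phi)} .
\end{align}
Where this is undefined, we count its error as infinite. The following is Theorem 1 of \cite{ting2020}, with the constant $\alpha$ of that statement equal to $1$.

\begin{theorem}[Consistency of vector field estimate]
\label{thm:main}
Let $f,\phi:\mcal\to\R$ be smooth, with $\inf_{\mcal}\|\nabla\phi\|>0$, and let $h>0$. For a uniform sample of size $n$ and radii $\epsilon_n\to0$ sufficiently slowly,
\begin{align}
\label{eqn:consistency}
  \sup_{\substack{p\in\mcal\\ d(p,\partial\mcal)>h}}
  \left|\frac{\partial f}{\partial\phi}(p) - \hat D_{\phi,\epsilon_n}(p)\right| \convp 0 .
\end{align}
Precisely, there is a sequence $\delta_n\to0$, depending only on $\mcal$, such that Eq.~\ref{eqn:consistency} holds whenever $\epsilon_n\to0$ and $\delta_n/\epsilon_n\to0$.
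\end{theorem}

In Manifold Deflation the coordinate is itself computed from the data. The proof tolerates any error in $\phi$ that vanishes after magnification, which gives Corollary 2 of \cite{ting2020} in the following form.

\begin{corollary}
\label{cor:estimated}
In the setting of Theorem \ref{thm:main}, let $\phi_n$ be functions that may depend on the sample, and put $r_n = \max_i |\phi_n(y_i)-\phi(y_i)|$. If $r_n/\epsilon_n \convp 0$, then Eq.~\ref{eqn:consistency} also holds for $\hat D_{\phi_n,\epsilon_n}$. In particular, it holds if $\phi_n\to\phi$ uniformly and $\epsilon_n\to0$ sufficiently slowly.
\end{corollary}

Since randomness enters only through Eq.~\ref{eqn:balance}, a tail bound for the cell counts makes the condition on the radius explicit.

\begin{corollary}
\label{cor:radius}
Let $f,\phi,h$ be as in Theorem \ref{thm:main}. If $\epsilon_n\to0$ and $n\epsilon_n^m/\log n\to\infty$, then the supremum in Eq.~\ref{eqn:consistency} tends to zero almost surely.
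\end{corollary}

The proofs use less than is assumed. They apply unchanged if $\mcal$, $f$ and $\phi$ are only $C^1$, if $\mu$ has any continuous positive density, and if $\nabla\phi(p)\neq0$ is required only when $d(p,\partial\mcal)\ge h$. One may also use closed neighborhoods, or leave a point out of its own neighborhood. This alters the function $g$ in the proof of Lemma \ref{lem:riemann} only where $\|z\|\in\{0,1\}$, which is a null set in $T$.

\subsection{Example: Centering}
The appendix of \cite{ting2020} analyzes a variant of Eq.~\ref{eqn:estimator} with $\phi(p)$ in place of $\overline\phi_\acal$. The two are not interchangeable. Take $\mcal=[1,2]$, $\phi(x)=x^2$ and $f=1$. With $t$ uniform on $(-\epsilon,\epsilon)$, the population value of the variant at an interior point $p$ is
\begin{align}
  \frac{\E(2pt+t^2)}{\E(2pt+t^2)^2}
  = \frac{\epsilon^2/3}{4p^2\epsilon^2/3+\epsilon^4/5} \to \frac{1}{4p^2},
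\end{align}
although $\partial f/\partial\phi=0$. The estimator in Eq.~\ref{eqn:estimator} returns exactly $0$. It is the one in the statement of the theorem, and it is the one we analyze.

\section{Conclusions}
We have derived the uniform consistency of the Tangent Derivation Estimator from the inverse function theorem, the weak law of large numbers and dominated convergence. Like the original theorem, the result gives no rate for the error. The lemma at its center involves neither $f$ nor $\phi$, so it applies equally to other statistics built from the moments of a neighborhood.

\section*{Broader Impact}
This work changes no algorithm. We hope that it makes an existing guarantee easier to verify and to teach.

\appendix

\section{Proofs}
\label{sec:proofs}

In the following lemma nothing is random. The samples for different $n$ may be unrelated, and $n$ may run through a subsequence.

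\begin{lemma}[Neighborhood sums are Riemann sums]
\label{lem:riemann}
Suppose $\epsilon_n$, $\delta_n/\epsilon_n$ and $\eta_n$ tend to zero. For each $n$, let $y_1,\dots,y_n$ be $(\delta_n,\eta_n)$-balanced, and let $p_n\in\mcal$ converge to an interior point $p$. Put $z_i=(y_i-p_n)/\epsilon_n$ and $\acal=\{i:\|z_i\|<1\}$. Then $\acal$ is nonempty for large $n$, and for every polynomial $q$ on $\R^d$,
\begin{align}
  \frac{1}{|\acal|}\sum_{i\in\acal} q(z_i) \to \E\, q(Z),
\end{align}
where $Z$ is uniform on the unit ball of $T=T_p(\mcal)$.
\end{lemma}

\begin{proof}
We take $n$ large throughout. Let $g(z)=q(z)\,1(\|z\|<1)$. Define a step function $G_n$ on $\mcal$ by giving it, on each cell $C\in\pcal_{\delta_n}$, the value
\begin{align}
  \frac{1}{n\,\mu(C)}\sum_{i:\,y_i\in C} g(z_i),
  \qquad\text{so that}\qquad
  \int G_n\,d\mu=\frac1n\sum_{i\in\acal} q(z_i).
\end{align}
In the graph chart at $p$, write $p_n=\psi(u_n)$, where $u_n\to0$, and set $w_n(v)=\psi(u_n+\epsilon_n v)$. If $G_n(y)\ne0$, then the cell of $y$ contains a neighbor of $p_n$, so $\|y-p_n\|\le\epsilon_n+\delta_n<2\epsilon_n$. Such a $y$ lies in the chart and equals $w_n(v)$ for $v=\Pi(y-p_n)/\epsilon_n$, which has norm less than $2$. Changing variables gives the identity
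\begin{align}
\label{eqn:identity}
  \frac{1}{n\epsilon_n^m}\sum_{i\in\acal} q(z_i)
  = \int_{v\in T,\ \|v\|<2} G_n(w_n(v))\,\rho(u_n+\epsilon_n v)\,dv .
\end{align}

Fix $v$ in this domain with $\|v\|\neq1$, so that $g$ is continuous at $v$. Since $D\psi$ is continuous,
\begin{align}
\label{eqn:blowup}
  \frac{w_n(v)-p_n}{\epsilon_n}=\int_0^1 D\psi(u_n+t\epsilon_n v)\,v\,dt \to v .
\end{align}
If $y_i$ is in the cell of $w_n(v)$, then $z_i$ lies within $\delta_n/\epsilon_n\to0$ of the left side of Eq.~\ref{eqn:blowup}. By balance, $G_n(w_n(v))$ is the mean of $g$ over these $z_i$, times a factor in $[1-\eta_n,1+\eta_n]$. Hence $G_n(w_n(v))\to g(v)$.

Balance also gives $|G_n|\le2\sup|g|$, and $\rho$ is bounded near $0$. By dominated convergence, Eq.~\ref{eqn:identity} tends to $\rho(0)\int_{v\in T,\,\|v\|<1}q(v)\,dv$. For $q=1$ this limit is positive, and dividing by that case proves the lemma.
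\end{proof}

\begin{restated}[Consistency of vector field estimate]
There is a sequence $\delta_n\to0$, depending only on $\mcal$, with the following property. If $\epsilon_n\to0$ and $\delta_n/\epsilon_n\to0$, then Eq.~\ref{eqn:consistency} holds for all $h>0$ and all smooth $f,\phi$ with $\inf_\mcal\|\nabla\phi\|>0$.
\end{restated}

\begin{proof}
We show that the estimator is accurate on every balanced sample, and then that a random sample is likely to be balanced.

\emph{Step 1.} Suppose $\epsilon_n$, $\delta_n/\epsilon_n$ and $\eta_n$ tend to zero. We claim that the error $|\partial f/\partial\phi-\hat D_{\phi,\epsilon_n}|$ tends to zero uniformly over all $(\delta_n,\eta_n)$-balanced samples and all points of the compact set $K=\{p:d(p,\partial\mcal)\ge h\}$. If not, then along a subsequence there are balanced samples and points $p_n\in K$ at which the error stays above a positive constant. Passing to a further subsequence, $p_n\to p\in K$.

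Use the notation of Lemma \ref{lem:riemann} and its proof, and put $a=\nabla f(p)$ and $b=\nabla\phi(p)$. Each neighbor of $p_n$ has the form $y_i=\psi(u_n+\epsilon_n\Pi z_i)$. Since $a,b\in T$, the mean value theorem for the $C^1$ functions $f\circ\psi$ and $\phi\circ\psi$ gives
\begin{align}
\label{eqn:linear}
  \frac{f(y_i)-f(p_n)}{\epsilon_n}=\langle a,z_i\rangle+o(1),
  \qquad
  \frac{\phi(y_i)-\phi(p_n)}{\epsilon_n}=\langle b,z_i\rangle+o(1),
\end{align}
uniformly in $i\in\acal$. These $z_i$ are bounded, and covariances ignore additive constants. The lemma, for $q$ of degree one and two, therefore gives
\begin{align}
  \epsilon_n^{-2}\cov_\acal(f,\phi)\to\cov(\langle a,Z\rangle,\langle b,Z\rangle)=\sigma^2\langle a,b\rangle .
\end{align}
The equality holds because, by the symmetry of the ball, the coordinates of $Z$ in an orthonormal basis of $T$ are uncorrelated and have a common variance $\sigma^2>0$. In the same way, $\epsilon_n^{-2}\cov_\acal(\phi,\phi)\to\sigma^2\|b\|^2>0$. So $\hat D_{\phi,\epsilon_n}(p_n)$ is eventually defined and tends to $\langle a,b\rangle/\|b\|^2$. By continuity, $(\partial f/\partial\phi)(p_n)$ has the same limit. This contradiction proves the claim.

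\emph{Step 2.} For each integer $k\ge1$, the partition $\pcal_{1/k}$ has finitely many cells, all of positive measure. By the weak law of large numbers, there is an $n_k$ such that a uniform sample of any size $n\ge n_k$ is $(1/k,1/k)$-balanced with probability at least $1-1/k$. Choose $1=n_1<n_2<\cdots$, and set $\delta_n=1/k$ for $n_k\le n<n_{k+1}$. Then $\delta_n\to0$, and the sample is $(\delta_n,\delta_n)$-balanced with probability at least $1-\delta_n$. Step 1 with $\eta_n=\delta_n$ completes the proof.
\end{proof}

\subsection{Estimated coordinates and explicit radii}

\begin{proof}[Proof of Corollary \ref{cor:estimated}]
Since $r_n/\epsilon_n\convp0$, there are constants $\eta_n\ge\delta_n$ with $\eta_n\to0$ and $P(r_n\le\eta_n\epsilon_n)\to1$. Perturbing each value $\phi(y_i)$ by at most $\eta_n\epsilon_n$ changes only the $o(1)$ term in Eq.~\ref{eqn:linear}. So Step 1 holds uniformly over all such perturbations as well. By Step 2, the sample is $(\delta_n,\eta_n)$-balanced with probability tending to one.
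\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:radius}]
Only Step 2 changes. Put $\eta_n=(n\epsilon_n^m/\log n)^{-1/(m+3)}\to0$ and $\delta_n=\eta_n\epsilon_n$.

By compactness, $\mcal$ is covered, boundary included, by the images of finitely many $C^1$ embeddings of $[0,1]^m$. These maps are Lipschitz and have Jacobians bounded below. For $x\in\mcal$ and $\delta\le1$, the preimage of $B(x,\delta/4)$ under one of them thus contains a cube of side a fixed multiple of $\delta$. It follows that every cell $C\in\pcal_\delta$ has $\mu(C)\ge c\,\delta^m$, with $c>0$ independent of $\delta$. For large $n$ and all $C\in\pcal_{\delta_n}$, we get
\begin{align}
  \eta_n^2\, n\,\mu(C)\ \ge\ c\,\eta_n^{m+2}\,n\epsilon_n^m\ =\ c\,\eta_n^{-1}\log n\ \ge\ 9\log n .
\end{align}
In particular $\mu(C)\ge1/n$, so there are at most $n$ cells.

The Chernoff bound \cite[Corollary 4.6]{mitzenmacher2005} states that a binomial variable $N$ with mean $\lambda$ satisfies $P(|N-\lambda|\ge\eta\lambda)\le2e^{-\eta^2\lambda/3}$ for $0<\eta<1$. Hence the sample fails to be $(\delta_n,\eta_n)$-balanced with probability at most $n\cdot2n^{-3}$. By the Borel--Cantelli lemma, it is almost surely balanced for all large $n$, and Step 1 applies.
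\end{proof}

\end{document}
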